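# A SHORT PROOF OF FINITENESS FOR QUADRATIC FRACTIONAL PROGRAMMING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a strictly concave quadratic $f$ and a convex quadratic $g$ be given on a polyhedron, on which $g$ is positive and $f$ is somewhere nonnegative. Ibaraki, Ishii, Iwase, Hasegawa and Mine gave two algorithms for maximizing $f/g$. They proved them finite through an explicit bound on the number of parameter intervals in which one Kuhn-Tucker basis is feasible.

We obtain the same bound without determinants. Once the active constraints are fixed, the variables separate and the basic solution can be written down. It then remains to count local minima of polynomials. One argument gives the termination of both algorithms, in exact arithmetic and with cycling at a breakpoint excluded. The same formula shows that the bound cannot be lowered.

## 1. Introduction

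The subject of this note is the problem

$$QF:\quad \text{maximize } f(x)/g(x)\quad\text{over } S=\{x\in\mathbb R^n \mid Ax\le b\}, \tag{1.1}$$

where $A$ has $m$ rows and

$$f(x)=\tfrac12x^tCx+r^tx+s,\qquad g(x)=\tfrac12x^tDx+p^tx+q .$$

The assumptions are those of Ibaraki et al. [6]: $C$ is negative definite, $D$ is positive semidefinite, $g>0$ on $S$, and $f\ge0$ at some point of $S$ unless $S$ is empty. We take $C$ and $D$ symmetric, which changes neither $f$ nor $g$ (see also Remark 3.1).

Following Jagannathan [7] and Dinkelbach [2], one studies $QF$ through the problems

$$Q(\xi):\quad z^0(\xi)=\max_{x\in S}\ \{f(x)-\xi g(x)\},\qquad \xi\ge0 . \tag{1.2}$$

The two algorithms of [6] increase $\xi$ until $z^0(\xi)=0$, passing from one Kuhn-Tucker basis of $Q(\xi)$ to another. The obstacle to finiteness is that an abandoned basis may become feasible again. Ritter [8] showed that this happens only finitely often. The main result of [6] (Theorem 3.3 there) is that a basis with $k$ active constraints is feasible in at most

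$$N(k)=1+k\left\lfloor\frac{n-k+1}{2}\right\rfloor+(m-k)\left\lfloor\frac{n-k}{2}\right\rfloor \tag{1.3}$$

intervals, and hence that both algorithms terminate (Theorems 3.6 and 5.1 there). The number is written with ceilings in [6]. The two expressions agree because $\lceil(\nu+1)/2\rceil=\lfloor \nu/2\rfloor+1$ for integers $\nu$.

The proof in [6] inverts the basis matrix of order $n+m$. It determines the sign of the determinant by a block factorization, tabulates the degrees of nine blocks of cofactors, counts intervals for each basic variable, and combines these counts by an intersection formula. Adelgren [1], who treats more general parametric complementarity problems, also describes the intervals by the adjugate and determinant of the basis matrix. That description quickly gives finiteness alone. The remaining steps in [6] serve to reach (1.3).

We keep the plan of [6] and [8], which is to express feasibility by polynomial inequalities, but we do not form the basis matrix. Instead we eliminate the active constraints and pass to principal axes. This is a classical device for constrained eigenvalue problems, used by Golub [4] and by Gander, Golub and von Matt [3]. Here it gives a single formula, (3.1), from which the sign of the denominator and all the degrees are read off. A count of local minima then yields (1.3).

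Sections 2 and 3 treat the first algorithm, Section 4 the two special cases of [6], and Section 5 the second algorithm. Section 6, which the other sections do not use, shows that (1.3) is attained.

## 2. The parametric algorithm

The gradient of $f-\xi g$ is $K(\xi)x+c(\xi)$, where

$$K(\xi)=C-\xi D,\qquad c(\xi)=r-\xi p .$$

As in [6, (3.2)], a *basis* $B$ is specified by $k$ linearly independent rows of $A$, where $0\le k\le\min(m,n)$. These rows form $A_1$, the others form $A_2$, and $b$ is split accordingly. The *basic solution* $(x,u,y)$ is defined by

$$K(\xi)x+c(\xi)+A_1^tu=0,\qquad A_1x=b_1,\qquad y=b_2-A_2x . \tag{2.1}$$

We call $B$ *feasible* at $\xi$ if $u\le0$ and $y\ge0$. The *intervals of $B$* are the connected components of the set of $\xi\ge0$ at which $B$ is feasible. Single points count as intervals.

Two standard facts are needed. In both, $S\neq\emptyset$ and $\xi\ge0$.

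**(a)** *Some basis is feasible at $\xi$, and the $x$ of any such basis is the unique optimal solution of $Q(\xi)$.*

Indeed, $Q(\xi)$ has a unique optimal solution because $K(\xi)$ is negative definite. By the Kuhn-Tucker theorem [5], $x\in S$ is optimal exactly when the gradient at $x$ is a nonnegative combination of the rows active at $x$. By Carathéodory's theorem for cones [9], the rows in such a combination can be chosen linearly independent.

**(b)** ([2,7]) *$QF$ has a maximum value $\xi^0\ge0$, and $z^0(\xi)$ has the sign of $\xi^0-\xi$.*

The maximum is attained on the nonempty compact set $\{x\in S\mid f(x)\ge0\}$. The statement on signs follows from $f-\xi g=g\cdot(f/g-\xi)$, since the maximum in (1.2) is also attained.

The first algorithm of [6] can now be stated.

**Algorithm A**

A1: Set $i\leftarrow0$ and take $\xi_0=0$, or any $\xi_0\ge0$ with $z^0(\xi_0)\ge0$.

A2: Find a basis $B_i$ feasible at $\xi_i$. If there is none, report that $S$ is empty and stop. Let $\xi_i'\le\infty$ be the right end of the interval of $B_i$ containing $\xi_i$.

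A3: If $\xi_i'<\infty$ and $z^0(\xi_i')>0$, set $\xi_{i+1}\leftarrow\xi_i'$, increase $i$ by one, and repeat A2.

A4: Find the zero of $z^0$ in $[\xi_i,\xi_i']$. Output it, together with the $x$ given by $B_i$ at that value.

**Remark 2.1.** It is understood that A2 does not cycle at a breakpoint:

$$B_i\ne B_h\quad\text{whenever } h<i \text{ and } \xi_h'=\xi_i . \tag{2.2}$$

Without some such convention, A2 could return the same basis forever. It is implicit in [6], where the next basis is reached by a pivot under a nondegeneracy assumption. We do not assume nondegeneracy, and we check below that (2.2) can always be met.

**Remark 2.2.** As in [6], arithmetic and the solution of polynomial equations in one variable are regarded as exact finite operations. Any finite method may be used to find $B_i$. Trying all bases is one such method.

## 3. Termination of Algorithm A

A small example shows both the recurrence of a basis and the form of the general solution.

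**Example 3.1.** Take

$$f=3+x_1+x_2-\tfrac12(x_1^2+x_2^2),\qquad g=1+\tfrac12(x_1^2+2x_2^2),$$

with the single constraint $12x_1-15x_2\le1$. For the basis with $k=0$, each variable is optimized separately:

$$x_1=\frac1{1+\xi},\qquad x_2=\frac1{1+2\xi},\qquad y=\frac{2(\xi-1)(\xi-2)}{(1+\xi)(1+2\xi)} .$$

The intervals of this basis are $[0,1]$ and $[2,\infty)$.

In suitable coordinates, the variables separate in this way for every basis.

**Lemma 3.1.** *Let $B$ have $k$ rows, and put $d=n-k$. Then (2.1) has a unique solution for each $\xi\ge0$. There is a polynomial $\delta(\xi)$, positive for $\xi\ge0$, such that the entries of $\delta y$ and $\delta u$ are polynomials of degree at most $d$ and $d+1$, respectively.*

**Proof.** By the principal axis theorem, $\ker A_1$ has a basis $v_1,\dots,v_d$ that is orthonormal for the inner product given by $-C$ and satisfies $v_i^tDv_j=0$ for $i\ne j$. Put $\lambda_j=v_j^tDv_j\ge0$. Fix $a$ with $A_1a=b_1$, and write the solutions of $A_1x=b_1$ as $x=a+\sum_jw_jv_j$.

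The first equation of (2.1) is solvable for $u$ exactly when $K(\xi)x+c(\xi)$ is orthogonal to every $v_j$, that is, when

$$w_j=\frac{v_j^t\,(K(\xi)a+c(\xi))}{1+\lambda_j\xi},\qquad j=1,\dots,d. \tag{3.1}$$

As $A_1$ has independent rows, $u$ is then unique, and is the image of $K(\xi)x+c(\xi)$ under a fixed linear map.

Let $\delta=\prod_j(1+\lambda_j\xi)$, with $\delta=1$ if $d=0$. The numerators in (3.1) are affine in $\xi$. Hence $\delta x$ has degree at most $d$, and so does $\delta y=\delta b_2-A_2(\delta x)$. Finally $K(\xi)(\delta x)+\delta c(\xi)$ has degree at most $d+1$, and so does $\delta u$. Q.E.D.

**Theorem 3.2.** *A basis with $k$ rows has at most $N(k)$ intervals, and they are closed.*

**Proof.** The basis is feasible exactly where the $m$ polynomials forming $-\delta u$ and $\delta y$ are all nonnegative. This is a closed condition.

Take points $t_1<\dots<t_L$ in distinct intervals. Somewhere between $t_h$ and $t_{h+1}$, one of the polynomials is negative. Being nonnegative at both ends, it is nonconstant and has a local minimum in $(t_h,t_{h+1})$.

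A nonconstant polynomial of degree at most $\nu$ has at most $\lfloor\nu/2\rfloor$ local minima, because $\mu$ minima and the maxima between them give $2\mu-1\le\nu-1$ zeros of the derivative. Lemma 3.1 therefore gives

$$L-1\le k\left\lfloor\frac{d+1}2\right\rfloor+(m-k)\left\lfloor\frac d2\right\rfloor=N(k)-1 .$$

Q.E.D.

**Theorem 3.3.** *With the conventions of Remarks 2.1 and 2.2, Algorithm A finds the maximum value and an optimal solution of $QF$, or reports correctly that $S$ is empty. It executes A2 at most*

$$T=\sum_{k=0}^{\min(m,n)}\binom mk N(k)$$

*times.*

**Proof.** If $S$ is empty, no basis is feasible and the algorithm stops at once. Otherwise, by (a) and Theorem 3.2, the bases have altogether at most $T$ intervals, which are closed and cover $[0,\infty)$. One of them therefore contains $[\xi_i,\xi_i+\varepsilon]$ for some $\varepsilon>0$. Its basis satisfies (2.2), so A2 can always be carried out.

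Suppose that executions $h<i$ use the same interval of the same basis. Then

$$\xi_h'\le\xi_{h+1}\le\xi_i\le\xi_i'=\xi_h',$$

contrary to (2.2). Hence there are at most $T$ executions.

By (b), Steps A1 and A3 maintain $\xi_i\le\xi^0$, and A4 is reached only when $\xi^0\le\xi_i'$. Thus A4 finds $\xi^0$. By (a), its output $x$ lies in $S$ and satisfies $f(x)-\xi^0g(x)=z^0(\xi^0)=0$. Q.E.D.

**Remark 3.1.** System (2.1) expresses optimality when $C$ and $D$ are symmetric. The example in [6] nevertheless inserts a nonsymmetric $C$ into it, and Theorem 3.2 holds for such systems too. Let the columns of $V$ be any basis of $\ker A_1$, and put $M=-V^tK(\xi)V$. Formula (3.1) is replaced by the $d\times d$ system $Mw=V^t(K(\xi)a+c(\xi))$, whose coefficients are affine in $\xi$. Since $w^tMw>0$ for $w\neq0$, all real eigenvalues of $M$ are positive, so $\delta=\det M>0$. By Cramer's rule, $\delta$ and $\delta w$ have degree at most $d$. The rest of the proof is unchanged.

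## 4. The cases $D=0$ and $C=0$

In the two cases singled out in [6], no basis recurs.

**Theorem 4.1.** *If $D=0$, Algorithm A uses each basis at most once.*

**Proof.** Here $K(\xi)$ is constant and every $\lambda_j$ is zero. By (3.1), $x$, $u$ and $y$ are affine in $\xi$, so a basis has at most one interval. The proof of Theorem 3.3 shows that this interval is not used twice. Q.E.D.

**Theorem 4.2.** *Let $C=0$, let $D$ be positive definite, and let $g>0$ on $S$. If Algorithm A starts from $\xi_0>0$ with $z^0(\xi_0)\ge0$, it solves $QF$ and uses each basis at most once.*

**Proof.** Replacing $f$ by $f-\xi_0g$ and $\xi$ by $\xi-\xi_0$ restores the assumptions of Section 1 without changing the subproblems. So Theorem 3.3 applies.

In the original notation, the first equation of (2.1), divided by $\xi$, reads

$$-Dx+r/\xi-p+A_1^t(u/\xi)=0 .$$

Thus $(x,u/\xi,y)$ is the unique solution of a system with a constant matrix and a right-hand side affine in $1/\xi$. It is itself affine in $1/\xi$, so the values $\xi\ge\xi_0$ at which a basis is feasible form at most one interval. Q.E.D.

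## 5. Termination of the modified Dinkelbach method

The second algorithm of [6] follows each interval with a step of Dinkelbach's method [2].

**Algorithm B**

Proceed as in Algorithm A, but replace the assignment $\xi_{i+1}\leftarrow\xi_i'$ in A3 by

$$\xi_{i+1}\leftarrow f(x')/g(x'),$$

where $x'$ is the optimal solution of $Q(\xi_i')$ given by $B_i$.

**Theorem 5.1.** *In the exact arithmetic of Remark 2.2, the conclusions of Theorem 3.3 hold for Algorithm B, whichever feasible bases are chosen.*

**Proof.** Whenever the new assignment is made, $x'\in S$ and $z^0(\xi_i')>0$. Hence

$$\xi_i'<\xi_i'+\frac{z^0(\xi_i')}{g(x')}=\frac{f(x')}{g(x')}=\xi_{i+1}\le\xi^0 .$$

The strict inequality makes (2.2) automatic. The proof of Theorem 3.3 used the assignment in A3 only through $\xi_i'\le\xi_{i+1}\le\xi^0$, so it applies again. Q.E.D.

## 6. Sharpness of the bound

Example 3.1 attains $N(0)=2$ for $n=2$ and $m=1$. Partial fractions extend it to all sizes.

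**Theorem 6.1.** *For all $n,m\ge1$ and $0\le k\le\min(m,n)$, some problem $QF$ has a basis $B$ with $k$ rows and exactly $N(k)$ intervals. On this problem Algorithm A, started from $\xi_0=0$, uses $B$ exactly $N(k)$ times.*

**Proof.** Put $d=n-k$ and write $x=(v,w)\in\mathbb R^k\times\mathbb R^d$. Take the constraints $v\le0$ and $Gw\le b_2$, and let $B$ consist of the first $k$ rows. Set

$$f=-\tfrac\gamma2\|v\|^2+v^t(Ew+\alpha)+\sum_{j=1}^d\left(w_j-\tfrac12w_j^2\right)+s,$$

$$g=\tfrac12\|v\|^2-v^t\beta+\tfrac12\sum_{j=1}^d j\,w_j^2+q .$$

The basic solution is

$$v=0,\qquad w_j=\frac1{1+j\xi},\qquad -u=Ew+\alpha+\xi\beta,\qquad y=b_2-Gw .$$

Let $\delta=\prod_j(1+j\xi)$. By partial fractions, $P/\delta$ is a linear combination of $1,w_1,\dots,w_d$ for every polynomial $P$ of degree at most $d$. For degree $d+1$, a multiple of $\xi$ is added. By choosing $E,\alpha,\beta,G,b_2$, we can therefore prescribe the entries of $-\delta u$ and $\delta y$ arbitrarily within the degree bounds of Lemma 3.1.

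Distribute the quadratics

$$(\xi-2l+1)(\xi-2l),\qquad l=1,\dots,N(k)-1,$$

giving $\lfloor(d+1)/2\rfloor$ of them to each entry of $-\delta u$ and $\lfloor d/2\rfloor$ to each entry of $\delta y$. Let each entry be the product of its quadratics, an empty product being $1$. Then $B$ is infeasible exactly on the disjoint gaps $(2l-1,2l)$, so it has $N(k)$ intervals. In particular, $S\ne\emptyset$.

The constants $\gamma,q,s$ do not affect the basic solution. Choose them in turn so large that $C$ is negative definite, $g$ is positive everywhere, and $\xi^0>2N(k)$.

At each point $\xi=2l+\frac12$, $0\le l<N(k)$, we have $u<0$ and $y>0$. By (a), any basis feasible there has the same $x$ as $B$. Since $y>0$, its rows are among those of $B$. Since these rows are independent and $u$ has no zero entry, it contains all of them. Thus $B$ is the only feasible basis at these points. The segments $[\xi_i,\xi_i']$ of Algorithm A cover $[0,\xi^0]$, so every interval of $B$ is used, and none is used twice. Q.E.D.
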